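# Static Scheduling with Learned Predictions: a Short Proof through Completion Orders

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scheduler that knows the types of its jobs, but not their mean sizes, can learn the means as it works. For exponential sizes, Richard, Sentenac, Odic, Molina and Perchet showed that two such algorithms, ETC-U and ETC-RR, approach the competitive ratio of the best schedule with known means. The rate is $O(\sqrt{\log(n)/n})$, where $n$ is the number of jobs per type. We give a short, self-contained proof of their two cost bounds, with equal or better constants. It rests on two identities. The first expresses the expected cost through the order of completions alone, even under preemption. The second reads the cost of parallel exploration directly off the elimination threshold. We also show that the excess cost of ETC-RR has a bound that does not involve the largest mean.

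## 1 Introduction

The competitive ratio measures what an algorithm loses by not knowing its input. In scheduling, part of this loss comes from time spent on jobs that are then left unfinished, and this time is awkward to track. A small example suggests that it need not be tracked. Let two jobs with independent exponential sizes of means $a$ and $b$ share a machine equally. The first completion takes $2ab/(a+b)$ on average. The job that completes has mean $a$ with probability $b/(a+b)$, and mean $b$ otherwise, so its *mean size* also averages $2ab/(a+b)$. In expectation, we may charge the winner its mean and charge the loser nothing.

We apply this observation to the problem of Richard et al. [1]. One machine must process $n$ jobs of each of $K$ types, with the aim of minimizing the sum of completion times. The benchmark, Follow-The-Perfect-Prediction (FTPP), serves the types by increasing mean. The algorithms ETC-U and ETC-RR must learn this order, the first by running jobs one at a time and the second by running them in parallel. The main result of [1], its Propositions 4 and 5, bounds their excess cost over FTPP.

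**Contributions:** We prove both bounds for all $n$, $K$ and means (Propositions 2 and 3). Hoeffding's inequality is the only outside result used. The proof is simpler in three ways.

- One exact cost formula covers both algorithms (Proposition 1). Starting dates and partly processed jobs never appear, and no job size is averaged conditionally on a concentration event.
- For ETC-RR, a pair of types is handled by a balance identity and a deterministic inequality (Lemma 2). We need neither the number of comparisons before an elimination nor the share of them won by each type.
- For ETC-U, a pair of types is handled by looking at a single round. This replaces a sum over phases and saves a factor of order $K$.

A separate argument, not needed for the main result, removes the largest mean from the bound for ETC-RR (Proposition 4).

## 2 Related work

**Learning while scheduling:** The model and the algorithms are from [1]. The proofs there split the run into phases, bound elimination times in terms of the gaps between means, and then take the worst gap. We keep two of their ideas: a Hoeffding event on which the best remaining type stays active, and the comparison of other types with that one.

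The only other analysis we know is in the later version by Merlis et al. [2], which also proceeds by phases. It contains the non-preemptive case of the identity in Proposition 1. For preemptive algorithms it gives an inequality with an extra term $(K-1)n\sum_k\lambda_k$, where $\lambda_k$ are the means. Its authors believe the resulting dependence on the largest mean to be an artefact. That version changes the confidence level and the rule for reinstating types. We study the algorithms of [1].

**Stochastic scheduling:** Writing the cost as a sum over pairs of jobs is classical; see Motwani, Phillips and Torng [3]. The use of memorylessness, and the optimality of FTPP among algorithms that do not see the sizes, are also standard [4].

**Elimination and sequential tests:** Successive elimination is analysed by Even-Dar, Mannor and Mansour [5]. Our argument for ETC-U adapts the usual observation that the gap of a surviving arm is at most a multiple of the confidence radius [6, Chapter 1]. Lemma 2 follows the idea of Wald's identity [7]: the drift accumulated by a stopped walk is controlled by its boundary. Garivier, Kaufmann and Lattimore [8] use sequential tests to study explore-then-commit in two-armed bandits.

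## 3 Setting and Notations

There are $K\ge2$ types, $n\ge1$ jobs per type and $N=nK$ jobs. The sizes $P_i^k$ are independent, and $P_i^k$ is exponential with mean $\lambda_k$. For the analysis, types are numbered so that $0<\lambda_1\le\dots\le\lambda_K$. The cost $C_{\rm ALG}$ is the sum of completion times. We write

$$
R_{\rm ALG}=\mathbb E[C_{\rm ALG}]-\mathbb E[C_{\rm FTPP}],\qquad \Lambda=\sum_{k=1}^K\lambda_k,\qquad L=\log(2n^2).
$$

The offline optimum OPT runs jobs by increasing realized size. Its cost is the sum of all sizes plus, for each pair of jobs, the smaller of the two sizes. Keeping only the pairs of equal type gives

$$
\mathbb E[C_{\rm OPT}]\ \ge\ n\Lambda+\binom n2\frac\Lambda2\ \ge\ \frac{n^2\Lambda}{4}.\tag{1}
$$

A *round-based* algorithm works in $N$ rounds. At the start of round $s$, let $\mathcal U$ be the set of types with an unfinished job. The algorithm chooses a nonempty set $B_s\subseteq\mathcal U$ from what it has observed. It takes the first unfinished job of each type in $B_s$, and these jobs share the machine equally until one completes. The others keep their progress. We denote by $I_s$ the type of the completed job. FTPP, ETC-U and ETC-RR are all round-based.

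## 4 Scheduling with exponential sizes - Only the completion order matters

For $\ell<k$, let $M_{k\ell}\le n$ be the number of rounds in which $I_s=k$ and $\ell\in\mathcal U$.

**Proposition 1.** *Every round-based algorithm satisfies*

$$
R_{\rm ALG}=\mathbb E\Big[\sum_{s<t}(\lambda_{I_s}-\lambda_{I_t})^+\Big]\ \le\ n\sum_{\ell<k}(\lambda_k-\lambda_\ell)\,\mathbb E[M_{k\ell}].
$$

*Proof sketch (full proof in Appendix A).* As in the opening example, the expected length of round $s$ is $\mathbb E[\lambda_{I_s}]$. After this substitution, only pairs of jobs completed in the wrong order cost more than under FTPP.

## 5 Learning Algorithms

Both algorithms keep a count $h_{\ell k}$ of the comparisons that type $\ell$ has won against type $k$. At a given time, $\ell$ *eliminates* $k$ if

$$
h_{\ell k}-h_{k\ell}>\sqrt{2mL},\qquad\text{where } m=h_{\ell k}+h_{k\ell}.\tag{2}
$$

For $m\ge1$, this is the test $h_{\ell k}/m-\sqrt{L/(2m)}>1/2$ of [1]. In each round, the active set $\mathcal A$ consists of the types of $\mathcal U$ that no type of $\mathcal U$ eliminates.

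The case where no type qualifies is left open in [1]. We then let $\mathcal A$ be a single type of $\mathcal U$, chosen by any rule based on the past. This fallback loses no generality: ETC-U runs one job per round anyway, and ETC-RR never needs it (Appendix C).

### 5.1 Exploration in series: ETC-U

Let $m_k$ be the number of completed jobs of type $k$. In each round, ETC-U runs one job of an active type with the smallest $m_k$. Its counts are

$$
h_{\ell k}=\#\{i\le\min(m_\ell,m_k):P_i^\ell<P_i^k\}.
$$

**Proposition 2.** *The excess cost of ETC-U satisfies*

$$
R_{\text{ETC-U}}\le (K-1)\Lambda\,n\sqrt{8nL}+\frac{K^3}{n}\,\mathbb E[C_{\rm OPT}].
$$

This implies Proposition 4 of [1], which is the same bound with $(K-1)\Lambda$ replaced by

$$
\sum_{k=1}^K\Big[\tfrac12(k-1)(2K-k)+(K-k)^2\Big]\lambda_k.
$$

Indeed, each bracket is at least $(k-1)+(K-k)=K-1$.

*Proof sketch (full proof in Appendix B.2).* In the last round counted by $M_{k\ell}$, type $k$ is still active after $M_{k\ell}-1$ comparisons with a type at least as good as $\ell$. Outside an unlikely event, this bounds $(\lambda_k-\lambda_\ell)M_{k\ell}$.

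### 5.2 Exploration in parallel: ETC-RR

ETC-RR runs all active types together, so $B_s=\mathcal A$. When a job of type $\ell$ completes, $h_{\ell k}$ increases by one for every other $k\in\mathcal A$.

**Proposition 3.** *The excess cost of ETC-RR satisfies*

$$
R_{\text{ETC-RR}}\le n\big(\sqrt{4nL}+1\big)\sum_{\ell=1}^{K-1}\binom{K-\ell+1}{2}\lambda_\ell+\frac{2K^3}{n}\,\mathbb E[C_{\rm OPT}].
$$

Since $\binom{K-\ell+1}2\le(K-\ell)^2\le(K-1)^2$, it follows that

$$
R_{\text{ETC-RR}}\le\sum_{\ell=1}^{K-1}(K-\ell)^2n\lambda_\ell\sqrt{4nL}+2(K-1)^2n\sum_{\ell=1}^{K-1}\lambda_\ell+\frac{2K^3}{n}\,\mathbb E[C_{\rm OPT}].
$$

This is Proposition 5 of [1], with the smaller coefficient wherever its statement and proof differ. In particular, the proof there ends with a further factor 2 in the first sum.

*Proof sketch (full proof in Appendix B.3).* For $\ell<k$, the final counts satisfy $\lambda_k\mathbb E[h_{k\ell}]=\lambda_\ell\mathbb E[h_{\ell k}]$. So $(\lambda_k-\lambda_\ell)\mathbb E[h_{k\ell}]$ equals $\lambda_\ell$ times the expected lead of $\ell$ over $k$. By (2), this lead never exceeds $\sqrt{4nL}+1$.

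### 5.3 Comparing the two bounds

Write ${\rm CR}_{\rm ALG}=\mathbb E[C_{\rm ALG}]/\mathbb E[C_{\rm OPT}]$. By (1), for fixed $K$ and uniformly in the means, both algorithms satisfy

$$
{\rm CR}_{\rm ALG}={\rm CR}_{\rm FTPP}+O\big(\sqrt{\log(n)/n}\big).
$$

For $K=2$, the first term of the bound is $(\lambda_1+\lambda_2)n\sqrt{8nL}$ for ETC-U, against $\lambda_1n(\sqrt{4nL}+1)$ for ETC-RR. The largest mean still enters Proposition 3 through $\mathbb E[C_{\rm OPT}]$, but it can be removed.

**Proposition 4.** *The excess cost of ETC-RR also satisfies*

$$
R_{\text{ETC-RR}}\le\binom K2\,n\big(\sqrt{4nL}+2K-1\big)\sum_{\ell=1}^{K-1}\lambda_\ell .
$$

*Proof sketch (full proof in Appendix C).* We charge each wrong elimination to its own pair of types. Its probability decreases fast enough with the larger mean to offset the gap.

This confirms the belief expressed in [2], for ETC-RR as defined in [1].

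## Conclusion

With exponential sizes, the expected cost depends only on the order of completions. The guarantees of ETC-U and ETC-RR then reduce to one counting estimate each. We leave open whether the dependence on $K$ in Proposition 3 can be improved.

## A Cost formula: Proof of Proposition 1

Let $T_s$ be the length of round $s$, and $\mathcal F_s$ the history at its start, including the choice of $B_s$. By memorylessness, given $\mathcal F_s$, the round is a race between independent exponential clocks of rates $1/(|B_s|\lambda_k)$, for $k\in B_s$. With $\rho_s=\sum_{k\in B_s}1/\lambda_k$, we get

$$
\mathbb P(I_s=k\mid\mathcal F_s)=\frac1{\lambda_k\rho_s}\quad(k\in B_s),\qquad
\mathbb E[T_s\mid\mathcal F_s]=\frac{|B_s|}{\rho_s}=\mathbb E[\lambda_{I_s}\mid\mathcal F_s].\tag{3}
$$

The $t$-th completion time is $T_1+\dots+T_t$, so

$$
\mathbb E[C_{\rm ALG}]=\mathbb E\Big[\sum_{s\le t}\lambda_{I_s}\Big].
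$$

The sum $\sum_{s\le t}\min(\lambda_{I_s},\lambda_{I_t})$ has the same value for every completion order. By the last display applied to FTPP, this value is $\mathbb E[C_{\rm FTPP}]$. Subtracting gives the identity.

A pair $s<t$ contributes only if $I_s=k$ and $I_t=\ell$ for some $\ell<k$. For given $\ell$ and $k$, there are at most $M_{k\ell}$ choices of $s$ and $n$ choices of $t$. This gives the inequality. $\square$

## B Learning algorithms

### B.1 A common good event

Two types are compared at most $\alpha n$ times, where $\alpha=1$ for ETC-U and $\alpha=2$ for ETC-RR. For $\ell<k$, let $S^{\ell k}_m$ be the lead $h_{\ell k}-h_{k\ell}$ after $m$ comparisons. This is a random walk with independent $\pm1$ steps of mean

$$
\mu_{\ell k}=\frac{\lambda_k-\lambda_\ell}{\lambda_k+\lambda_\ell}\ge0.
$$

Indeed, for ETC-U, step $i$ is the sign of $P_i^k-P_i^\ell$. For ETC-RR, a step occurs when $\ell,k\in\mathcal A$ and $I_s\in\{\ell,k\}$. Given this event and $\mathcal F_s$, which contains all earlier steps, (3) shows that the step is $+1$ with probability $\lambda_k/(\lambda_k+\lambda_\ell)$. After the last comparison, we extend the walk by independent steps of the same law.

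Define

$$
\mathcal E=\Big\{S_m^{\ell k}\ge\mu_{\ell k}m-\sqrt{2mL}\ \text{ for all }\ell<k\text{ and }0\le m\le\alpha n\Big\}.
$$

**Lemma 1.** *On $\mathcal E$, the type $\min\mathcal U$ is active in every round and the fallback is never used. Moreover,*

$$
R_{\rm ALG}\le n\sum_{\ell<k}(\lambda_k-\lambda_\ell)\,\mathbb E[M_{k\ell}\mathbf 1_{\mathcal E}]+\frac{\alpha K(K-1)^2}{n}\,\mathbb E[C_{\rm OPT}].
$$

*Proof.* On $\mathcal E$ we have $S_m^{\ell k}\ge-\sqrt{2mL}$, so no type eliminates one of smaller index. This proves the first claim.

Hoeffding's inequality [9] states that a sum $S$ of $m\ge1$ independent $\pm1$ variables satisfies $\mathbb P(S\le\mathbb E[S]-x)\le e^{-x^2/(2m)}$ for $x\ge0$. A union bound gives

$$
\mathbb P(\mathcal E^c)\le\binom K2\alpha n\,e^{-L}=\frac{\alpha K(K-1)}{4n}.
$$

We also have $M_{k\ell}\le n$ and

$$
\sum_{\ell<k}(\lambda_k-\lambda_\ell)\le\sum_{\ell<k}(\lambda_k+\lambda_\ell)=(K-1)\Lambda.\tag{4}
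$$

So $\mathcal E^c$ contributes at most $n^2(K-1)\Lambda\,\mathbb P(\mathcal E^c)$ to the bound of Proposition 1. Now apply (1). $\square$

### B.2 Bound for ETC-U: Proof of Proposition 2

Assume $\mathcal E$, and fix $\ell<k$ with $M_{k\ell}\ge1$. At the start of the last round counted by $M_{k\ell}$, type $k$ has completed $m=M_{k\ell}-1$ jobs. The type $j=\min\mathcal U\le\ell$ is active but $k$ is selected, so $m_j\ge m$. Hence $j$ and $k$ have been compared exactly $m$ times. Since $j$ does not eliminate $k$,

$$
\mu_{jk}m-\sqrt{2mL}\ \le\ S_m^{jk}\ \le\ \sqrt{2mL}.
$$

As $\lambda_j\le\lambda_\ell$, we have $\mu_{\ell k}\le\mu_{jk}$, and so $\mu_{\ell k}m\le\sqrt{8nL}$. Equivalently,

$$
(\lambda_k-\lambda_\ell)M_{k\ell}\le(\lambda_k+\lambda_\ell)\sqrt{8nL}+(\lambda_k-\lambda_\ell).
$$

This also holds when $M_{k\ell}=0$. Lemma 1 and (4) now give

$$
R_{\text{ETC-U}}\le(K-1)\Lambda n\sqrt{8nL}+(K-1)\Lambda n+\frac{K(K-1)^2}{n}\,\mathbb E[C_{\rm OPT}].
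$$

By (1), the middle term is at most $4(K-1)\mathbb E[C_{\rm OPT}]/n$. Finally, $4(K-1)+K(K-1)^2\le K^3$, because $2K^2-5K+4>0$. $\square$

### B.3 Bound for ETC-RR: Proof of Proposition 3

Let $H_{kj}$ be the final value of $h_{kj}$. The next lemma does not use $\mathcal E$.

**Lemma 2.** *Under ETC-RR, for all $j<k$,*

$$
(\lambda_k-\lambda_j)\,\mathbb E[H_{kj}]=\lambda_j\,\mathbb E[H_{jk}-H_{kj}]\le\lambda_j\big(\sqrt{4nL}+1\big).
$$

*Proof.* Whenever $j,k\in\mathcal A$, (3) gives $\lambda_k\mathbb P(I_s=k\mid\mathcal F_s)=\lambda_j\mathbb P(I_s=j\mid\mathcal F_s)$. The event $\{j,k\in\mathcal A\}$ is determined by $\mathcal F_s$. Multiplying by its indicator, taking expectations and summing over $s$ gives $\lambda_k\mathbb E[H_{kj}]=\lambda_j\mathbb E[H_{jk}]$. This is the equality.

The lead $h_{jk}-h_{kj}$ starts at $0$ and changes by at most one per round, and only when both types are active. At the start of such a round, $j$ does not eliminate $k$, so the lead is at most $\sqrt{2\cdot2n\cdot L}$. It therefore never exceeds $\sqrt{4nL}+1$. $\square$

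On $\mathcal E$, each round counted by $M_{k\ell}$ increases $h_{kj}$ for the active type $j=\min\mathcal U\le\ell$. Thus $M_{k\ell}\mathbf 1_{\mathcal E}\le\sum_{j\le\ell}H_{kj}$. Using $\lambda_k-\lambda_\ell\le\lambda_k-\lambda_j$ and Lemma 2,

$$
(\lambda_k-\lambda_\ell)\,\mathbb E[M_{k\ell}\mathbf 1_{\mathcal E}]\le\big(\sqrt{4nL}+1\big)\sum_{j\le\ell}\lambda_j.
$$

Insert this in Lemma 1 with $\alpha=2$. Each $\lambda_j$ appears once for every pair with $j\le\ell<k\le K$, that is, $\binom{K-j+1}2$ times. This proves Proposition 3. $\square$

## C Removing the largest mean: Proof of Proposition 4

Draw an arc $j\to i$ between types of $\mathcal U$ when $j$ eliminates $i$. Under ETC-RR this graph is always acyclic, by induction on the rounds. It starts with no arcs. If it is acyclic at the start of a round, then $\mathcal A$ is its nonempty set of sources. Only the counts of the winner increase, so every new arc leaves the winner, which remains a source. No cycle is created.

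Define

$$
W=\sum_{i<j}(\lambda_j-\lambda_i)\,\mathbf 1\{j\text{ eliminates }i\text{ at some time}\}.
$$

In a round counted by $M_{k\ell}$, follow arcs backwards from $\ell$ to a source $a\in\mathcal A$. Telescoping along this path gives $\lambda_a-\lambda_\ell\le W$, so $\lambda_k-\lambda_\ell\le(\lambda_k-\lambda_a)+W$. If $a\ge k$, the term in parentheses is nonpositive. If $a<k$, the round increases $h_{ka}$. Summing over these at most $n$ rounds,

$$
(\lambda_k-\lambda_\ell)M_{k\ell}\le\sum_{a<k}(\lambda_k-\lambda_a)H_{ka}+nW.\tag{5}
$$

To bound $\mathbb E[W]$, fix $i<j$ and write $\mu=\mu_{ij}$. A path of $S^{ij}$ with $u$ up-steps and $d>u$ down-steps has probability

$$
2^{-(u+d)}(1-\mu^2)^u(1-\mu)^{d-u}\le(1-\mu)\,2^{-(u+d)}.
$$

Hoeffding's inequality for the symmetric walk therefore gives $\mathbb P(S_m^{ij}<-\sqrt{2mL})\le(1-\mu)e^{-L}$. Summing over $1\le m\le2n$, type $j$ ever eliminates $i$ with probability at most $(1-\mu)/n$. Since $(\lambda_j-\lambda_i)(1-\mu)=2\mu\lambda_i\le2\lambda_i$, we obtain

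$$
n\,\mathbb E[W]\le2(K-1)\sum_{i<K}\lambda_i.
$$

Together with Lemma 2, this bounds the expectation of (5) by $(\sqrt{4nL}+2K-1)\sum_{i<K}\lambda_i$. Summing over the $\binom K2$ pairs in Proposition 1 completes the proof. $\square$
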